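\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{From Springs to $k$-Beams by a Point Reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Abstract}
Consider finitely many forces in $\mathbb{R}^n$, each spread uniformly over a $(k-1)$-simplex, whose resultant and total torque vanish. The main theorem of C.~Yang \cite{Y} says that for $n\geq k+1$ they are the boundary forces of finitely many elastic $k$-simplices. We give a short constructive proof, which also covers $n=k$. It reduces the problem directly to springs, with no induction on $k$ or $n$.

Afterwards we show that the criterion for matrix-valued chains which is deduced from this theorem in \cite{Y} is false as stated, and we prove a corrected one.

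\section{Introduction}
A \emph{spring} between distinct points $x,y\in\mathbb{R}^n$ is a real multiple of the system of forces
\[(y-x)(\delta_y-\delta_x).\]
It is in equilibrium: its net force and net torque are zero. Conversely, every finite system of point forces in equilibrium is a sum of springs; see Gangbo \cite{G}, and also \cite{FHIR}. This fact supplies the competitors in Michell's problem of the lightest truss \cite{M, BGS}.

Yang \cite[Theorem 3.1]{Y} replaces points by $(k-1)$-simplices and springs by $k$-beams; an earlier version is \cite{Y0}. The proof there, the only one we know of, is a double induction on $k$ and $n$ starting from Gangbo's result. It computes the boundary forces by exterior algebra, treats simplices with a common vertex in three lemmas, and pushes general systems into a hyperplane in three propositions.

Our proof rests on one observation. If $a+b=a'+b'$, then
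\[f\,(\delta_a+\delta_b-\delta_{a'}-\delta_{b'})\]
is in equilibrium, so it is a sum of springs. Replace each point of this truss by the segment joining it to its reflection through $(a+b)/2$. Each spring becomes two elastic triangles, and together they transfer a force from $[a,b]$ to $[a',b']$. Further vertices can be carried along unchanged. After $k-1$ such moves on each loaded simplex, all of them share $k-1$ vertices, and what remains is a problem about point forces at the last vertex.

The idea of lifting springs to beams by cones is Yang's, and our Lemma \ref{lem:beam} and Proposition \ref{prop:radial} extend \cite[Lemma 2]{Y}. Lemma \ref{lem:beam} is also a form of Micchelli's derivative formula for simplex splines \cite{Mi}. Lemma \ref{lem:point} is Gangbo's result with a general position requirement added. We prove it by the classical device of resolving forces along a reference simplex; compare \cite[proof of Proposition 3.3]{I}. The new step is the reflection in Proposition \ref{prop:turn}. None of these references is needed to follow the proof, which is complete at the end of Section \ref{sec:main}.

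\subsection{Simplices}
A list of points is \emph{independent} if it is affinely independent. A simplex $s=[a_1,\ldots,a_k]$ is the convex hull of an independent list; orientations are not needed until Section \ref{sec:chains}. We write $|s|$ for its volume, $\hat s$ for its barycenter, and $\mu[s]$ or $\mu[a_1,\ldots,a_k]$ for the uniform probability measure on it.

Independence is the nonvanishing of a Gram determinant, and a product of nonzero real polynomials is nonzero. This gives the principle of \emph{general position}: if finitely many lists depend affinely on some parameters, and each is independent for some choice of the parameters, then one choice makes all of them independent.

\subsection{Forces and $k$-Beams}
Fix $1\leq k\leq n$. A \emph{system of forces} is a vector-valued measure
\begin{equation}\label{eq:system}
\mathbf{F}=\sum_{i=1}^l \mathbf{F}_i\,\mu[s_i],
\end{equation}
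where $s_i$ is a $(k-1)$-simplex and $\mathbf{F}_i\in\mathbb{R}^n$ is the total force on it. A constant force density $f$ on $s_i$ thus corresponds to $\mathbf{F}_i=|s_i|f$. The system is \emph{in equilibrium} if
\begin{equation}\label{eq:equilibrium}
\sum_{i=1}^l \mathbf{F}_i=0,\qquad \sum_{i=1}^l \mathbf{F}_i\wedge\hat s_i=0.
\end{equation}

Let $\sigma$ be a $k$-simplex, and let $A$ be a symmetric $n\times n$ matrix whose range is tangent to $\sigma$. The \emph{$k$-beam} on $\sigma$ with Cauchy stress tensor $A$ is the system of boundary forces
\[\sum_{\tau}|\tau|\,(A\nu_\tau)\,\mu[\tau].\]
Here $\tau$ runs over the $(k-1)$-faces of $\sigma$, and $\nu_\tau$ is the outward unit normal of $\tau$ in the plane of $\sigma$. The finite sums of $k$-beams form a real vector space, which we call $\mathcal{B}$.

\section{Balancing Forces}\label{sec:main}

\subsection{Boundary Forces}
We need only one kind of beam, stressed parallel to an edge.

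\begin{lemma}\label{lem:beam}
Let $r$ be a list of $k-1$ points, and suppose $(x,y,r)$ is independent. Then
\[(y-x)\bigl(\mu[y,r]-\mu[x,r]\bigr)\]
is a $k$-beam.
\end{lemma}

\begin{proof}
Take $\sigma=[x,y,r]$, $v=y-x$, and $A=(v\otimes v)/(k|\sigma|)$. The total force on a face $\tau$ is
\[\frac{|\tau|\,(v\cdot\nu_\tau)}{k|\sigma|}\,v.\]
It vanishes if $\tau$ contains both $x$ and $y$. For $\tau=[y,r]$, the number $v\cdot\nu_\tau$ is the height of $\sigma$ over $\tau$, so the force is $v$. By symmetry the force on $[x,r]$ is $-v$.
\end{proof}

\subsection{Point Forces}

\begin{lemma}\label{lem:point}
Let $r$ be a list of $k-1$ points. Suppose $\sum_{i=1}^l f_i\delta_{x_i}$ is in equilibrium and each $(x_i,r)$ is independent. Then there is a finite decomposition
\begin{equation}\label{eq:truss}
\sum_{i=1}^l f_i\delta_{x_i}=\sum_{(x,y)}\lambda_{xy}\,(y-x)(\delta_y-\delta_x)
\end{equation}
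in which every $(x,y,r)$ is independent.
\end{lemma}

\begin{proof}
Since $k\leq n$, general position gives points $p_1,\ldots,p_n$ for which all the lists
\[(0,p_1,\ldots,p_n),\quad (x_i,p_1,\ldots,p_n),\quad (x_i,p_j,r),\quad (p_j,p_h,r)\ \ (j\neq h)\]
are independent. Write $f_i=\sum_j\alpha_{ij}(x_i-p_j)$, and subtract the springs $\alpha_{ij}(x_i-p_j)(\delta_{x_i}-\delta_{p_j})$ from the given system. What remains is a system $\sum_j g_j\delta_{p_j}$, still in equilibrium.

Expand $g_j=\sum_h c_{jh}p_h$. Zero torque says that the matrix $(c_{jh})$ is symmetric. Zero force says that its columns, and hence its rows, sum to zero. Thus $g_j=\sum_h c_{jh}(p_h-p_j)$, and
\[\sum_j g_j\delta_{p_j}=-\sum_{j<h}c_{jh}\,(p_h-p_j)(\delta_{p_h}-\delta_{p_j}).\qedhere\]
\end{proof}

Identity (\ref{eq:truss}) just says that the two sides have the same coefficient at every point. It therefore remains true when each $\delta_x$ is replaced by any measure depending only on $x$. We will make two such substitutions.

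\subsection{Radial Systems}

\begin{proposition}\label{prop:radial}
Suppose the system (\ref{eq:system}) is in equilibrium and $s_i=[x_i,r]$ for all $i$, with a common list $r$. Then $\mathbf{F}\in\mathcal{B}$.
\end{proposition}

\begin{proof}
The vector $k\hat s_i-x_i$ does not depend on $i$, so (\ref{eq:equilibrium}) implies that $\sum_i\mathbf{F}_i\delta_{x_i}$ is in equilibrium. Apply Lemma \ref{lem:point} and replace $\delta_x$ by $\mu[x,r]$. The left side of (\ref{eq:truss}) becomes $\mathbf{F}$. By Lemma \ref{lem:beam}, each term on the right becomes a $k$-beam.
\end{proof}

\subsection{Nonradial Systems}

\begin{proposition}\label{prop:turn}
Let $k\geq2$ and let $q$ be a list of $k-2$ points. Suppose $[a,b,q]$ and $[a',b',q]$ are simplices with $a+b=a'+b'$. Then for every $f\in\mathbb{R}^n$,
\[f\,\mu[a,b,q]-f\,\mu[a',b',q]\in\mathcal{B}.\]
\end{proposition}

\begin{proof}
Put $m=(a+b)/2$, $r=(m,q)$, and $x^*=2m-x$. The lists $(x,r)$ and $(x,x^*,q)$ have the same length and the same affine hull, so one is independent exactly when the other is. For such $x$, which include $a,b,a',b'$, define
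\[\theta_x=\mu[x,x^*,q].\]

Suppose $(x,y,r)$ is independent. Then so are $(x,y,x^*,q)$ and $(x^*,y^*,y,q)$, again because the lengths and affine hulls agree. Since $y^*-x^*=-(y-x)$,
\begin{align*}
(y-x)(\theta_y-\theta_x)={}&(y-x)\bigl(\mu[y,x^*,q]-\mu[x,x^*,q]\bigr)\\
&-(y^*-x^*)\bigl(\mu[y^*,y,q]-\mu[x^*,y,q]\bigr).
\end{align*}
By Lemma \ref{lem:beam}, this is a difference of two $k$-beams.

Now apply Lemma \ref{lem:point} to the equilibrium system $f(\delta_a+\delta_b-\delta_{a'}-\delta_{b'})$ and replace $\delta_x$ by $\theta_x$. The right side of (\ref{eq:truss}) becomes an element of $\mathcal{B}$. As $a^*=b$ and $(a')^*=b'$, the left side becomes $2f\mu[a,b,q]-2f\mu[a',b',q]$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $1\leq k\leq n$. Every system of forces (\ref{eq:system}) satisfying (\ref{eq:equilibrium}) is a finite sum of $k$-beams.
\end{theorem}

\begin{proof}
Write $s_i=[a^i_1,\ldots,a^i_k]$. For a list $r=(w_1,\ldots,w_{k-1})$ and $0\leq j\leq k-1$, put
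\[s_i^{j}=\Bigl[w_1,\ldots,w_j,\ a^i_{j+1},\ldots,a^i_{k-1},\ a^i_k+\sum_{t=1}^{j}(a^i_t-w_t)\Bigr].\]
This list is independent for $r=(a^i_1,\ldots,a^i_{k-1})$. By general position we can therefore fix one $r$ for which all the $s_i^j$ are simplices.

We have $s_i^0=s_i$, and passing from $s_i^{j-1}$ to $s_i^j$ changes two vertices while preserving their sum. By Proposition \ref{prop:turn}, $\mathbf{F}$ differs from
\[\mathbf{F}'=\sum_{i=1}^l\mathbf{F}_i\,\mu[s_i^{k-1}]\]
by an element of $\mathcal{B}$. No barycenter has moved, so $\mathbf{F}'$ is in equilibrium. All of its simplices share the vertices $r$, so $\mathbf{F}'\in\mathcal{B}$ by Proposition \ref{prop:radial}.
\end{proof}

\noindent\textbf{Remark} Lemma \ref{lem:point} uses at most $ln+\binom n2$ springs, so the construction uses at most $kln(n+7)$ beams, each with a stress tensor of rank one. As in \cite{Y}, beams may overlap. To obtain a simplicial complex, take a common triangulation and add the stress tensors on each piece. This does not change the forces, because they cancel on the interior faces of a subdivided beam.

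\section{Matching Stresses}\label{sec:chains}
This section is independent of the proof above. A \emph{stressed $k$-chain} is a polyhedral chain $\sum_i A_i\otimes\sigma_i$ of oriented, possibly overlapping, $k$-simplices with symmetric matrices as coefficients. It is \emph{structural} if the range of each $A_i$ is tangent to $\sigma_i$. We identify chains with the currents they define. A degenerate simplex then counts as zero, and the usual boundary formula holds for every list of vertices.

It is asserted in \cite[Theorem 3.2]{Y} that a stressed $(k-1)$-chain $Q$, whose coefficients are generalized Cauchy stress tensors, bounds a structural chain exactly when $\partial Q=0$ and its external forces are in equilibrium. This does not follow from Theorem \ref{thm:main}. At a common face, $\partial$ adds the matrices $\pm A_i$, while the balance of forces adds the vectors $A_i\nu_i$, and the normal $\nu_i$ varies from beam to beam. We first give a correct criterion and then a counterexample.

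\subsection{The Criterion}
Let $\Omega$ be a linear map from symmetric matrices to closed $k$-forms on $\mathbb{R}^n$ with polynomial coefficients, and write $\Omega_v=\Omega(v\otimes v)$. Call $\Omega$ \emph{admissible} if the contraction $\iota_v\Omega_v$ vanishes for every $v\in\mathbb{R}^n$. For $T=\sum_iA_i\otimes\sigma_i$, put
\[\langle T,\Omega\rangle=\sum_i\int_{\sigma_i}\Omega(A_i).\]
Every cycle (for $k=1$, every $0$-chain whose coefficients sum to zero) is the boundary of a cone. So it is enough to consider $Q=\partial T$.

\begin{theorem}\label{thm:chains}
Let $T$ be a stressed $k$-chain. Then $\partial T$ bounds a structural chain if and only if $\langle T,\Omega\rangle=0$ for every admissible $\Omega$.
\end{theorem}

\begin{proof}
Suppose $\partial T=\partial P$ with $P$ structural. Closed forms on $\mathbb{R}^n$ are exact, so $\langle T,\Omega\rangle=\langle P,\Omega\rangle$ by Stokes' theorem. This is zero, because $P$ is a linear combination of terms $(v\otimes v)\otimes\sigma$ with $v$ tangent to $\sigma$.

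If there is no such $P$, choose a linear functional $\varphi$ that vanishes on the boundaries of structural chains but not on $\partial T$. Put
\[\Phi_v(a_0,\ldots,a_k)=\varphi\bigl((v\otimes v)\otimes\partial[a_0,\ldots,a_k]\bigr).\]
This is a quadratic form in $v$ and is alternating in the vertices. It vanishes when the simplex is degenerate or $v$ is tangent to it. With $a=(a_1,\ldots,a_k)$, the identity $\partial\partial[x,p,a]=0$ therefore gives $\Phi_{x-p}(x,a)=\Phi_{x-p}(p,a)$. Taking $p=v,-v,0$ and using the parallelogram law, we get
\[2\Phi_v(x,a)=\Phi_{x-v}(v,a)+\Phi_{x+v}(-v,a)-2\Phi_x(0,a).\]
So $\Phi_v$ is a polynomial of degree at most two in each vertex separately, and hence a polynomial in all of them together. Since it is alternating,
\[\Phi_v(x,x+h_1,\ldots,x+h_k)=\frac1{k!}\,\Omega_v(x)(h_1,\ldots,h_k)+O\bigl(\max_j|h_j|^{k+1}\bigr),\]
locally uniformly in $x$, where $\Omega_v$ is a polynomial $k$-form depending quadratically on $v$. Taking $h_1$ parallel to $v$ shows that $\iota_v\Omega_v=0$.

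Cut a $k$-simplex $\sigma$ into $O(N^k)$ simplices of diameter $O(1/N)$, add up the expansions, and let $N\to\infty$. This gives $\Phi_v(\sigma)=\int_\sigma\Omega_v$. In particular $\Omega_v$ integrates to zero over every boundary, so it is closed. Thus $\Omega$ is admissible, and $\langle T,\Omega\rangle=\varphi(\partial T)\neq0$.
\end{proof}

\subsection{A Counterexample}
Let $1\leq k<n$ and take
\[\Omega_v=(x_2v_1-x_1v_2)\,\iota_v(dx_1\wedge\cdots\wedge dx_{k+1}).\]
The first factor has derivative zero in the direction $v$, so $\Omega_v$ is closed and $\Omega$ is admissible. With $E=e_1\otimes e_1$ and $(\gamma_1,\gamma_2,\gamma_3)=(1,-2,1)$, define
\[T=\sum_{t=1}^3\gamma_t\,t^{1-k}\,E\otimes[0,te_2,\ldots,te_{k+1}],\qquad Q=\partial T.\]
Since $\Omega(E)=x_2\,dx_2\wedge\cdots\wedge dx_{k+1}$,
\[\langle T,\Omega\rangle=\frac{1}{(k+1)!}\sum_{t=1}^3\gamma_t t^2=\frac{2}{(k+1)!}.\]
By the first paragraph of the preceding proof, $Q$ bounds no structural chain.

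Yet $Q$ satisfies the conditions of \cite[Theorem 3.2]{Y}. It is a cycle, and each of its simplices $\tau$ is perpendicular to $e_1$. A generalized Cauchy stress tensor for $\tau$ is a symmetric matrix of rank $k$ whose range contains the tangent space of $\tau$. For $k=1$, $E$ is one. In general $E$ is the difference of two of them, $3E+\Pi_\tau$ and $2E+\Pi_\tau$, where $\Pi_\tau$ is the orthogonal projection onto that tangent space. The external force of $E\otimes\tau$ is $\pm|\tau|e_1$, with the same sign for $\tau$ and its positive dilates. Hence the $t$th summand contributes $\gamma_t$ times a fixed force and $\gamma_tt$ times a fixed torque. Both totals vanish, since $\sum_t\gamma_t=\sum_t\gamma_tt=0$.

For $k=1$ the example is simply
\[Q=E\otimes\bigl([e_2]-2[2e_2]+[3e_2]\bigr),\]
with forces $e_1,-2e_1,e_1$ at three equally spaced points.

\section{Conclusion}
The decomposition into $k$-beams follows from the decomposition into springs by two substitutions for the Dirac mass $\delta_x$. The substitution $\mu[x,x^*,q]$ changes the shape of a loaded simplex while fixing its barycenter, and $\mu[x,r]$ balances the simplices once they share a face. Consequently the Plateau problem with prescribed boundary forces in equilibrium always has a competitor. When a matrix-valued boundary chain is prescribed instead, as in \cite[Section 4]{Y}, Theorem \ref{thm:chains} decides whether there is one. We have not revisited the compactness arguments of that section or the separate result on orthogonal springs in \cite[Section 5]{Y}.

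\section{Bibliography}
\begingroup
\renewcommand{\section}[2]{}
\endgroup
\end{document}
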